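\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\err}{err}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\ind}{\mathbf{1}}

\title{Learning Augmented Speed Scaling via Convex Combinations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A processor can save energy by planning for a predicted workload, but the prediction may be wrong. Bamas, Maggiori, Rohwedder and Svensson showed that one online algorithm can be nearly optimal for accurate predictions and competitive for all predictions. We give a short proof of their theorem. We take a convex combination of the start times that are optimal for the prediction and equally spaced start times, and average over the offset. The resulting plan never has to be revised, and its energy is bounded using only Jensen's inequality. The same tools prove the theorem for the original algorithm. In both cases the factors $O(\alpha/\epsilon)^{\alpha}$ in the guarantee improve to $O(\alpha/\epsilon)^{\alpha-1}$.
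\end{abstract}

\section{Introduction}

An online algorithm must act before it has seen all of its input. A learning augmented algorithm also receives a prediction of that input, with no promise about its quality~\cite{LV,PSK}. We want it to be nearly optimal when the prediction is right (\emph{consistency}), to lose little when the error is small (\emph{smoothness}), and to have a bounded competitive ratio in every case (\emph{robustness}).

\paragraph{Problem.}
In speed scaling, introduced by Yao, Demers and Shenker~\cite{YDS}, a processor running at speed $s$ draws power $s^\alpha$, where $\alpha>1$. The goal is to meet all deadlines with as little energy as possible. Bamas, Maggiori, Rohwedder and Svensson~\cite{BMRS} studied the case in which each job is due a fixed time after its arrival and the workloads are predicted. Their main theorem~\cite[Theorem~8]{BMRS} says that their algorithm \textsc{LAS} uses energy at most
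\begin{equation}\label{eq:main}
\min\Big\{(1+\epsilon)\OPT+O\Big(\frac{\alpha}{\epsilon}\Big)^{\alpha}\err,\ \ O\Big(\frac{\alpha}{\epsilon}\Big)^{\alpha}\OPT\Big\},
\tag{$\star$}
\end{equation}
where $\OPT$ is the offline optimum and $\err$ is the prediction error.

\paragraph{Contributions.}
We describe a schedule by the start times of its jobs. The feasible vectors of start times form a convex set that does not depend on the workloads. Moving such a vector a $\delta$-fraction of the way towards an equally spaced one has two effects. Every job gains a reserve of $\delta$ time units, which absorbs its prediction error. Moreover, the equally spaced vector can be shifted, and averaging over the shifts spreads every job out, which gives robustness.

This yields \eqref{eq:main} for an algorithm \textsc{Mix} that is a fixed linear map from workloads to speeds (Theorem~\ref{thm:mix}). It never compares the input with the prediction. Since the theorem of~\cite{BMRS} names a particular algorithm, we also prove it for \textsc{LAS} itself (Theorem~\ref{thm:las}). That proof needs only Lemmas~\ref{lem:timetable} and~\ref{lem:robust}, and neither theorem depends on the other. Both replace the exponent $\alpha$ by $\alpha-1$, which is the exponent of $1/\epsilon$ in the robustness lower bound of~\cite[Appendix~C]{BMRS}. The only scheduling result we quote is that an optimal offline schedule exists and can be computed in polynomial time~\cite{YDS}.

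\paragraph{Related work.}
The proof in~\cite{BMRS} establishes a Hall-type feasibility criterion for earliest-deadline-first scheduling by induction, and deduces from it that deadlines can be shortened cheaply. It bounds the competitive ratio of the \textsc{Average Rate} heuristic (AVR) by comparing the speeds of jobs in an optimal schedule. It then uses these results to analyze a prediction-following algorithm and a convolution step. We need neither the criterion nor a separate analysis of AVR, and the shortening of deadlines, which only \textsc{LAS} requires, becomes an explicit formula. We do take two ideas from~\cite{BMRS}: averaging delayed copies of a schedule, and the observation that the jobs available at any one moment fit into a period twice as long as one job's window.

Balkanski, Perivier, Stein and Wei~\cite{BPSW} run a classical online algorithm until the optimum of the released jobs reaches a fraction $\lambda$ of the predicted optimum, and only then follow the prediction. With $\lambda=\Theta(\epsilon/\alpha)^\alpha$, their estimates also lead to guarantees of the form~\eqref{eq:main}. This is the shortest earlier route we know, and it covers more objectives than ours. However, it takes the competitive analysis of the classical algorithm as an input, needs a switching rule and three classes of jobs, and does not apply to \textsc{LAS}. Antoniadis, Jabbarzade Ganje and Shahkarami~\cite{AJS} predict release times and deadlines instead of workloads. They reserve part of each time unit for a water-filling fallback, and the exponent $\alpha-1$ already appears in their robustness bound, which rests on the competitive ratio of AVR.

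Sharing a processor between a trusting and a safe schedule is an idea of Purohit, Svitkina and Kumar~\cite{PSK}. The convex description of schedules that serve jobs in order of arrival is classical; see~\cite{UPE,ZM} and~\cite[Section~5.5]{SGH}. We include a proof in Lemma~\ref{lem:timetable}.

\section{Model and Preliminaries}

\paragraph{Problem definition.}
Let $1\le D\le T$ be integers and $n=T-D$. Job $i\in\{0,\dots,n\}$ has a workload $w_i\ge0$, which is revealed at time $i$. A feasible schedule consists of functions $s_i\ge0$ that vanish outside $[i,i+D]$ and satisfy $\int s_i=w_i$. Its speed is $s=\sum_i s_i$ and its cost is $\int s(t)^\alpha\,dt$. We denote the minimum cost by $\OPT(w)$.

\paragraph{Prediction model and error measure.}
At time $0$ the algorithm receives a predicted workload vector $p\ge 0$. With $w$ the real workload vector, we write
\[
\OPT=\OPT(w),\qquad \err=\sum_i|w_i-p_i|^\alpha .
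\]
The bound \eqref{eq:main} is meant for bounded $\epsilon$, since its second term falls below $\OPT$ as $\epsilon\to\infty$. We give explicit bounds for all parameter values and put them in the form \eqref{eq:main} for $0<\epsilon\le1$. In that range Bernoulli's inequality gives
\begin{equation}\label{eq:bernoulli}
\Big(1-\frac{\epsilon}{4\alpha}\Big)^{-2\alpha}\le\Big(1-\frac\epsilon2\Big)^{-1}\le1+\epsilon .
\end{equation}

\paragraph{Timetables.}
Doing work $x$ in time $\ell$ at constant speed costs
\[
\phi(x,\ell)=x^\alpha/\ell^{\alpha-1},
\]
where $\phi(0,0)=0$ and $\phi(x,0)=\infty$ for $x>0$. Note that $\phi(qx,q\ell)=q\,\phi(x,\ell)$ for $q>0$. By Jensen's inequality, no way of doing work $x$ in time $\ell$ is cheaper. Applying this to several pieces of work run one after another gives Radon's inequality,
\begin{equation}\label{eq:radon}
\phi\Big(\sum_j x_j,\sum_j\ell_j\Big)\le\sum_j\phi(x_j,\ell_j).
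\end{equation}

A \emph{timetable} is a sequence $\tau_0\le\dots\le\tau_{n+1}$ of reals with $i\le\tau_i\le i+D-1$ for all $i$. It gives job $i$ the \emph{slot} $[\tau_i,\tau_{i+1})\subseteq[i,i+D]$. Running each job at constant speed in its slot costs
\[
E(w,\tau)=\sum_i\phi(w_i,\tau_{i+1}-\tau_i).
\]

\begin{lem}\label{lem:timetable}
For every workload vector $w$ we have $\OPT(w)=\min_\tau E(w,\tau)$.
\end{lem}
\begin{proof}
A timetable of finite cost gives a feasible schedule of that cost. Conversely, take an optimal schedule $s$, and let $S(t)=\int_0^t s$ and $W_i=\sum_{j<i}w_j$. Only the jobs $j<i$ can run before time $i$, and all of them are due by time $i+D-1$. Thus $S(i)\le W_i\le S(i+D-1)$. It follows that $\tau_i=\min\{t\ge i: S(t)\ge W_i\}$ defines a timetable with $S(\tau_i)=W_i$. The schedule does total work $w_i$ during $[\tau_i,\tau_{i+1})$, so it pays at least $\phi(w_i,\tau_{i+1}-\tau_i)$ there.
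\end{proof}

\section{Algorithm}

We first show that a convex combination of timetables tolerates prediction errors, and then that a schedule is robust if every job is spread out. Together these facts give the guarantee for \textsc{Mix}. We treat \textsc{LAS} last.

\subsection{A Consistent and Smooth Timetable}

Fix $0<\delta<1$. For each $k\in\{0,\dots,D-1\}$, the sequence $(i+k)_i$ is a timetable whose slots have length one. If $\tau$ is any timetable, then so is the convex combination
\[
\tau^{(k)}_i=(1-\delta)\tau_i+\delta(i+k).
\]

\begin{lem}\label{lem:smooth}
For all workload vectors $u,v$, all timetables $\tau$ and all $k$,
\[
E(u,\tau^{(k)})\le(1-\delta)^{1-\alpha}E(v,\tau)+\delta^{1-\alpha}\sum_i|u_i-v_i|^\alpha .
\]
\end{lem}
\begin{proof}
If slot $i$ has length $\ell_i$ in $\tau$, it has length $(1-\delta)\ell_i+\delta$ in $\tau^{(k)}$. Since $u_i\le v_i+|u_i-v_i|$, inequality \eqref{eq:radon} gives
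\[
\phi\big(u_i,(1-\delta)\ell_i+\delta\big)\le\phi\big(v_i,(1-\delta)\ell_i\big)+\phi\big(|u_i-v_i|,\delta\big).
\]
Now sum over $i$.
\end{proof}

\subsection{Robustification}

The next lemma compares a schedule directly with the optimum. The weighting in its proof is that of the Schur test for integral operators.

\begin{lem}\label{lem:robust}
If a feasible schedule for $w$ satisfies $s_i(t)\le Kw_i/D$ for all $i$ and $t$, then its cost is at most $(2K)^{\alpha-1}\OPT$.
\end{lem}
\begin{proof}
Let $\ell_i$ be the slot lengths of an optimal timetable for $w$. Ignore jobs with $w_i=0$ and put $q_i=s_i/w_i$, so that $q_i\le K/D$ and $\int q_i=1$. The jobs with $q_i(t)>0$ have disjoint slots inside $[t-D,t+D]$. Hence $\sum_i q_i(t)\ell_i\le 2K$, and \eqref{eq:radon} gives
\[
\frac{s(t)^\alpha}{(2K)^{\alpha-1}}
\le\phi\Big(\sum_i q_i(t)w_i,\sum_i q_i(t)\ell_i\Big)
\le\sum_i q_i(t)\,\phi(w_i,\ell_i).
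\]
The right-hand side integrates to $\sum_i\phi(w_i,\ell_i)=\OPT$.
\end{proof}

\subsection{Summary of the Algorithm}

\textsc{Mix} (Algorithm~\ref{alg:mix}) takes an optimal timetable $\pi$ for the prediction, read off from an optimal schedule as in Lemma~\ref{lem:timetable}. It outputs the average of the $D$ schedules that run the real jobs according to $\pi^{(0)},\dots,\pi^{(D-1)}$. All their slots have positive length, so these schedules and their average are feasible.

\begin{algorithm}[ht]
\caption{\textsc{Mix}}
\label{alg:mix}
\begin{algorithmic}
\STATE \textbf{Input:} $T$, $D$, $\delta$ and $p$ at time $0$; the workload $w_i$ at time $i$
\STATE Compute a timetable $\pi$ that minimizes $E(p,\pi)$.
\STATE Let $I_{i,k}$ be the slot of job $i$ in $\pi^{(k)}$.
\STATE When $w_i$ arrives, set $\displaystyle s_i=\frac{w_i}{D}\sum_{k=0}^{D-1}\frac{\ind_{I_{i,k}}}{|I_{i,k}|}$.
\end{algorithmic}
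\end{algorithm}

\begin{thm}\label{thm:mix}
Let $0<\delta<1$ and $c=(1-\delta)^{1-\alpha}$. The cost of \textsc{Mix} is at most
\[
\min\big\{c^2\OPT+(1+c)\,\delta^{1-\alpha}\err,\ \ (4/\delta)^{\alpha-1}\OPT\big\}.
\]
For $0<\epsilon\le1$ and $\delta=\epsilon/(4\alpha)$, this is at most
\[
\min\big\{(1+\epsilon)\OPT+3(4\alpha/\epsilon)^{\alpha-1}\err,\ \ (16\alpha/\epsilon)^{\alpha-1}\OPT\big\}.
\]
\end{thm}
\begin{proof}
Let $\tau$ be an optimal timetable for $w$. Two applications of Lemma~\ref{lem:smooth} give, for every $k$,
\[
E(w,\pi^{(k)})\le c\,E(p,\pi)+\delta^{1-\alpha}\err
\qquad\text{and}\qquad
E(p,\pi)\le E(p,\tau^{(0)})\le c\OPT+\delta^{1-\alpha}\err .
\]
By convexity, the cost of \textsc{Mix} is at most the average of the $E(w,\pi^{(k)})$. This proves the first bound.

For fixed $i$, the slots $I_{i,k}=I_{i,0}+\delta k$ have a common length $m\ge\delta$. A time $t$ therefore lies in at most $m/\delta+1\le2m/\delta$ of them, so $s_i(t)\le 2w_i/(\delta D)$. Lemma~\ref{lem:robust} with $K=2/\delta$ proves the second bound.

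Finally, for $\delta=\epsilon/(4\alpha)$ we have $c\le c^2\le1+\epsilon\le 2$ by \eqref{eq:bernoulli}.
\end{proof}

\subsection{The Original Algorithm}

We recall \textsc{LAS} from~\cite{BMRS}. Given $\epsilon>0$, define $\delta\in(0,1)$ by $\big(\frac{1+\delta}{1-\delta}\big)^\alpha=1+\epsilon$, and let $L=(1-\delta)D$. The algorithm computes an optimal schedule $(y_i)_i$ for $p$ with the shortened windows $[i,i+L]$. When $w_i$ arrives, it sets\footnote{The pseudo-code in~\cite{BMRS} has $D$ in place of $L$ in $s''_i$, which would overrun the deadline after averaging. We follow the text and the proof there, which use the shortened windows for both parts.}
\[
s_i'=\min\Big\{1,\frac{w_i}{p_i}\Big\}\,y_i,\qquad
s_i''=\frac{\max\{0,w_i-p_i\}}{L}\,\ind_{[i,i+L]},\qquad
s_i(t)=\frac1{\delta D}\int_{t-\delta D}^{t}(s_i'+s_i''),
\]
with $s'_i=0$ if $p_i=0$. The function $s_i'+s_i''$ does work $w_i$ within $[i,i+L]$, and $s_i$ averages its delays by at most $\delta D$. So the schedule is feasible.

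\begin{thm}\label{thm:las}
For every $\epsilon>0$, the cost of \textsc{LAS} is at most
\[
\min\big\{(1+\epsilon)\big(\OPT+2^\alpha\delta^{1-\alpha}\err\big),\ \ (2/\delta)^{\alpha-1}\OPT\big\}.
\]
For $0<\epsilon\le1$, this is at most
\[
\min\big\{(1+\epsilon)\OPT+4(8\alpha/\epsilon)^{\alpha-1}\err,\ \ (8\alpha/\epsilon)^{\alpha-1}\OPT\big\}.
\]
In particular, \textsc{LAS} satisfies \eqref{eq:main}.
\end{thm}
\begin{proof}
By definition $s_i(t)\le w_i/(\delta D)$, so the second bound is Lemma~\ref{lem:robust} with $K=1/\delta$.

For the first bound, let $\|\cdot\|$ be the $L^\alpha$ norm and write $y,s',s''$ for the sums over all jobs. Let $g=\sum_i|w_i-p_i|\,\ind_{[i,i+1)}$, so that $\|g\|^\alpha=\err$. Adding $g$ to an optimal schedule for $w$ does at least $p_i$ work on each job $i$. Hence $\OPT(p)^{1/\alpha}\le\OPT^{1/\alpha}+\|g\|$.

Take an optimal timetable $\pi$ for $p$ and delete the last $\delta$ time units of every slot of $\pi^{(0)}$. Slot $i$ now ends at $(1-\delta)\pi_{i+1}+\delta i\le i+L$ and is $1-\delta$ times as long as in $\pi$. By optimality of $y$,
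\[
\|y\|^\alpha\le(1-\delta)^{1-\alpha}\OPT(p)\le(1-\delta)^{-\alpha}\OPT(p).
\]
Pointwise, we have $s'\le y$ and $s''(t)\le\frac1L\sum_{k=0}^{D-1}g(t-k)$. Since $s$ is an average of translates of $s'+s''$, the triangle inequality yields
\[
\|s\|\le\|y\|+\frac DL\|g\|\le\frac{\OPT^{1/\alpha}+2\|g\|}{1-\delta}.
\]
Raise this to the power $\alpha$ and use $(a+b)^\alpha\le(1+\delta)^{\alpha-1}(a^\alpha+\delta^{1-\alpha}b^\alpha)$, which is \eqref{eq:radon} with lengths $1$ and $\delta$. The first bound follows from the definition of $\delta$.

Finally, $1+\epsilon=\big(\frac{1+\delta}{1-\delta}\big)^\alpha\le(1-\delta)^{-2\alpha}$. For $\epsilon\le1$, comparison with \eqref{eq:bernoulli} gives $\delta\ge\epsilon/(4\alpha)$, and the remaining claims follow.
\end{proof}

The integrality of $D$ affects only the constants. For real $D\ge1$, use $\lfloor D\rfloor\ge D/2$ offsets in \textsc{Mix} and $\lceil D\rceil\le2D$ translates of $g$ in the last proof.

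\end{document}
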